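# A nearly linear lower bound for solving almost monotone bidiagonal equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Zhou tested their spectral gradient projection method on a bidiagonal system, and the iteration count grew with the dimension $n$. That system is not monotone. We study all systems with the same linear part and the same bounds on the values and slopes of the nonlinear terms. For every $\eta>0$ there is a constant $C$ such that, for large $n$, any method needs $n^{1-\eta}$ evaluations in the worst case to reach residual $n^{-C}$, even if it is randomized and receives all derivatives. A derivative-free method needs only $n+O(\log n)$. The lower bound persists under any fixed violation of monotonicity, however small. In contrast, solvable monotone Lipschitz systems with a known linear part and a diagonal nonlinearity can be solved with polylogarithmically many evaluations, if arithmetic work is not counted.

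*MSC:* 65H10; 65Y20; 68Q17

*Keywords:* Monotone equations; Lower bound; Derivative-free method; Bidiagonal system

## 1. Introduction

We study the number of evaluations of $F$ needed to find a point with $\|F(x)\|\le\varepsilon$ for the system

$$F(x)=Ax+\Phi(x)=0,\qquad \Phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))^{\mathrm T}.\tag{1.1}$$

The matrix $A$ is known, the functions $\phi_i:R\to R$ are accessible only through $F$, and the norm is Euclidean.

Zhang and Zhou [17] joined the spectral step of [2] to the projection step of [14] and proved convergence for solvable monotone Lipschitz equations. Both of their test problems have the form (1.1). The second is

$$F_i(x)=2x_i-2x_{i-1}+\phi_i(x_i)\quad(1<i<n),\qquad F_i(x)=2x_i+\phi_i(x_i)\quad(i=1,n),\tag{1.2}$$

with $\phi_i(t)=\sin t-1$. They report 269–385 iterations for $n=100$ and 3640–5338 for $n=3000$, and attribute the growth to a lack of derivative information. However, this problem is not monotone for $n\ge4$ (Section 5). We ask how far the growth can be reduced, and whether derivatives or monotonicity decide the answer.

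For general monotone equations with Lipschitz constant $L$ and a solution of norm at most $R$, bounds of order $\varepsilon^{-2}$ are known for projection-type methods [15]. Anchoring gives $O(LR/\varepsilon)$ [16], which is optimal in high dimension [11,16]. Recently, Jang and Ryu [9] showed that higher derivatives do not help deterministic methods on general nonexpansive fixed point problems. These lower bounds do not cover a method that knows and exploits a sparsity pattern. Indeed, a banded affine map is identified by a few evaluations [5].

System (1.2) is a scalar recurrence, and one evaluation probes all its steps at once. Kung [10] bounded the parallel speedup of rational recurrences in an arithmetic model, and Gonzalez et al. [7] related the performance of parallel Newton-type solvers to the stability of the recurrence. Following a chain of arbitrary unknown maps is the classical pointer chasing problem, which needs many rounds; see [13]. The maps in (1.2), however, are increasing, so their orbits cannot cross. We know of no earlier polynomial lower bound for such chains at an inverse polynomial tolerance.

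For $0\le\delta\le1$, let $\mathcal P_n(\delta)$ be the class of systems (1.2) with

$$|\phi_i(t)|\le2,\qquad -\delta\le\frac{\phi_i(t)-\phi_i(s)}{t-s}\le1\qquad(s\ne t).\tag{1.3}$$

The matrix of (1.2) satisfies $x^{\mathrm T}Ax\ge0$ and $\|A\|\le4$. Hence every member is $5$-Lipschitz and satisfies
$$\langle F(x)-F(y),x-y\rangle\ge-\delta\|x-y\|^2 .$$
The test problem belongs to $\mathcal P_n(1)$, and the members of $\mathcal P_n(0)$ are monotone.

Our main result concerns $\delta>0$. Put $\nu=\delta n/\log_2(2/\delta)$ and fix $\eta\in(0,1)$. For large $\nu$ and $\varepsilon\le n^{-C(\eta)}$, every method needs $\nu^{1-\eta}$ evaluations in the worst case over $\mathcal P_n(\delta)$, even with randomization and derivatives of all orders. This is nearly sharp, since $\delta n+O(\log(n/\varepsilon))$ function values suffice.

We also show that $O(\log^2(2nLR/\varepsilon))$ values suffice for every solvable monotone Lipschitz system (1.1), whatever the matrix $A$. The method uses piecewise linear interpolation, as Hochbaum and Shanthikumar [8] did for separable convex programs. Their grids grow with the dimension and with the subdeterminants of the constraints, whereas ours have logarithmic size per iteration. Dong et al. [6] obtained a nearly linear total number of calls to the individual terms of a decomposable convex function. Our bound counts simultaneous calls to all components and needs no symmetry.

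Section 2 states the two algorithms, and Section 3 proves the upper bounds. Section 4, which is independent of them, proves the lower bound. Section 5 returns to the test problem.

## 2. Algorithms

For $F\in\mathcal P_n(\delta)$, put
$$\chi_i(t)=t+\phi_i(t)/2,\qquad \Lambda=2/(2-\delta).$$
The difference quotients of $\chi_i$ are at least $1/\Lambda$, and the equations read

$$\chi_i(x_i)=x_{i-1}\quad(1<i<n),\qquad \chi_i(x_i)=0\quad(i=1,n).\tag{2.1}$$

Thus there is a unique solution $\bar x$, and $|\bar x_i|\le n$ by (1.3). The first algorithm bisects all coordinates together.

**Algorithm 1.** *Step* 0: Set $I_i^0=[-n,n]$ for all $i$, and $k:=0$.

*Step* 1: Let $x_i^k$ be the midpoint of $I_i^k$. Evaluate $F(x^k)$ and stop if $\|F(x^k)\|\le\varepsilon$. Otherwise recover $y_i=\chi_i(x_i^k)$ from (1.2).

*Step* 2: For $i=1,\dots,n$ in turn, let $[a,b]=I_{i-1}^{k+1}$ if $1<i<n$, and $a=b=0$ otherwise. Set

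$$I_i^{k+1}=\begin{cases}\text{the right half of }I_i^k&\text{if }y_i<a,\\ \text{the left half of }I_i^k&\text{if }y_i>b,\\ I_i^k\cap[x_i^k-\Lambda(y_i-a),\ x_i^k+\Lambda(b-y_i)]&\text{otherwise.}\end{cases}\tag{2.2}$$

Increase $k$ by one and return to Step 1.

The second algorithm treats a monotone system (1.1) with an arbitrary matrix. Let $L$ be a Lipschitz constant of both $F$ and $\Phi$, let $R$ bound the norm of some solution, and let $0<\varepsilon\le LR$.

**Algorithm 2.** *Step* 0: Set $\mu=\varepsilon/(2R)$, $B=LR/\mu$ and $\rho=\varepsilon/(8L\sqrt n)$. Let $\Gamma_i=\{-B,0,B\}$ for all $i$, and $k:=0$.

*Step* 1: Let $\phi_i^k$ be the piecewise linear interpolant of $\phi_i$ on $\Gamma_i$, continued with slope $L$ outside $[-B,B]$. Let $x^k$ solve

$$Ax+\Phi^k(x)+\mu x=0.\tag{2.3}$$

Stop if $\|F(x^k)\|\le\varepsilon$.

*Step* 2: Add to $\Gamma_i$ the point $x_i^k$ and those points $x_i^k\pm\rho(5/4)^j$, $j=0,1,\dots$, that lie in $[-B,B]$. Increase $k$ by one and return to Step 1.

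**Remarks.** (i) An iteration of Algorithm 1 takes one evaluation and $O(n)$ work and storage.

(ii) One evaluation of $F$ gives one value of every $\phi_i$. So an iteration of Algorithm 2 takes at most $3+2\log_{5/4}(2B/\rho)$ evaluations. Solving (2.3) takes none, but may require much arithmetic.

(iii) Neither algorithm requires $F$ to be differentiable.

## 3. Convergence property

**Theorem 3.1.** *For $F\in\mathcal P_n(\delta)$, Algorithm 1 satisfies*
$$\|F(x^k)\|\le5n^{3/2}\,2^{\delta n-k}.$$

**Proof.** Suppose that $\bar x_i\in I_i^k$ and $\chi_i(\bar x_i)\in[a,b]$. Since $\chi_i^{-1}$ is increasing and $\Lambda$-Lipschitz, each case of (2.2) gives $\bar x_i\in I_i^{k+1}$. By (2.1) and induction, $\bar x_i\in I_i^k$ for all $i,k$.

The lengths satisfy $|I_i^{k+1}|\le\max\{|I_i^k|/2,\ \Lambda(b-a)\}$. Induction on $k$, and on $i$ for each $k$, gives $|I_i^k|\le2n\Lambda^i2^{-k}$. Convexity gives $2^{-\delta}\le1-\delta/2$, that is, $\Lambda\le2^\delta$. Hence $\|x^k-\bar x\|\le n^{3/2}2^{\delta n-k}$, and $F$ is $5$-Lipschitz. □

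For Algorithm 2 we measure the interpolation error as follows.

**Lemma 3.2.** *Let $g:R\to R$ be nondecreasing, $a<b$ and $x\in[a,b]$. Put*
$$s=\frac{g(b)-g(a)}{b-a},\qquad y=g(a)+s(x-a),\qquad e=s(x-a)(b-x).$$
*Then $(t-x)(g(t)-y)\ge-e$ for all $t$. If $g$ is $2L$-Lipschitz, then also $(g(x)-y)^2\le8Le$.*

**Proof.** The product is nonnegative for $t\notin[a,b]$. For $x\le t\le b$ it is at least $-(b-x)(y-g(a))=-e$, and the case $a\le t\le x$ is symmetric. For the last claim, take $t=x-(g(x)-y)/(4L)$. The product is then at most $-(g(x)-y)^2/(8L)$. □

**Theorem 3.3.** *Let $F$ in (1.1) be monotone, let $F$ and $\Phi$ be $L$-Lipschitz, and let $F(\bar x)=0$ with $\|\bar x\|\le R$. For $0<\varepsilon\le LR$, Algorithm 2 is well defined and stops after $O(\log^2(2nLR/\varepsilon))$ evaluations.*

**Proof.** Let $\sigma_i$ be the essential infimum of $\phi_i'$, and put $M=A+\operatorname{diag}(\sigma_i)$. We can choose, independently for each $i$, a point of differentiability at which $\phi_i'$ is arbitrarily close to $\sigma_i$. Monotonicity of $F$ therefore gives $v^{\mathrm T}Mv\ge0$ for all $v$.

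The functions $g_i(t)=\phi_i(t)-\sigma_it$ and $g_i^k(t)=\phi_i^k(t)-\sigma_it$ are nondecreasing and $2L$-Lipschitz. So the left side of (2.3) is continuous and $\mu$-strongly monotone, and it has a unique zero. Its value at $0$ is $F(0)$, whence $\|x^k\|\le\|F(0)\|/\mu\le B$.

Put $y_i^k=g_i^k(x_i^k)$, so that $y^k=-(M+\mu I)x^k$. Let $e_i^k$ be the number $e$ of Lemma 3.2 for $g_i$, $x_i^k$ and a cell of the $k$th grid containing $x_i^k$. Write
$$D_i=(x_i^{k+1}-x_i^k)(y_i^{k+1}-y_i^k).$$
The function $g_i^{k+1}$ agrees with $g_i$ on the $k$th grid, so Lemma 3.2 applies to it with the same $e_i^k$. Together with the formula for $y^k$, this yields

$$D_i\ge-e_i^k,\qquad \sum_iD_i\le0.\tag{3.1}$$

Let $[a,b]$ be the new cell containing $x_i^{k+1}$. Since $x_i^k$ is now a grid point, we may assume by symmetry that $a\ge x_i^k$. If $a<x_i^k+\rho$, then $b-a\le\rho$ and $e_i^{k+1}\le L\rho^2/2$. Otherwise $b-a\le(a-x_i^k)/4$, and Lemma 3.2 gives

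$$\begin{aligned}e_i^{k+1}&=(b-x_i^{k+1})(y_i^{k+1}-g_i(a))\\&\le\tfrac14(a-x_i^k)(y_i^{k+1}-y_i^k)-\tfrac14(a-x_i^k)(g_i(a)-y_i^k)\\&\le\tfrac14\max\{D_i,0\}+\tfrac14e_i^k .\end{aligned}$$

By (3.1), in both cases $e_i^{k+1}\le(D_i+2e_i^k)/4+L\rho^2/2$. Thus $G_k=\sum_ie_i^k$ satisfies
$$G_{k+1}\le G_k/2+nL\rho^2/2,\qquad G_0\le nLB^2/2.$$
For $k\ge2\log_2(B/\rho)$ we obtain $G_k\le2nL\rho^2$. By the last part of Lemma 3.2,
$$\|F(x^k)+\mu x^k\|^2=\sum_i(g_i(x_i^k)-y_i^k)^2\le8LG_k\le\varepsilon^2/4.$$
Since $\langle F(x^k),x^k-\bar x\rangle\ge0$, it follows that
$$\|F(x^k)\|\le\|F(x^k)+\mu(x^k-\bar x)\|\le\varepsilon/2+\mu R=\varepsilon .$$
Finally, $B/\rho=16\sqrt n\,(LR/\varepsilon)^2$, and Remark (ii) gives the count. □

## 4. Lower bound

We first define a Boolean function that is hard to evaluate in few rounds. We then compute it by a short chain of order-preserving maps, and finally realize this chain in the form (2.1).

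Fix an integer $m\ge1$, and let $f_0$ be the identity on one bit. To define $f_h$, take the complete binary tree with $m$ levels of inner nodes and $2^m$ leaves. Give every node, including every leaf, its own *block* of bits, forming an input of $f_{h-1}$. The *value* of a node is $f_{h-1}$ of its block. The *route* starts at the root and goes left from an inner node of value $0$ and right from one of value $1$. Then $f_h$ is the value of the leaf reached.

The *key* of an input is a bit position. For $f_0$ it is the only position. For $f_h$ it is the key of the block at the end of the route. By induction, $f_h$ equals the bit at the key, and flipping that bit does not move the key.

A *procedure* reads the input deterministically in finitely many rounds. In round $t$ it reads $w_t\ge0$ bits, chosen according to the bits read before. Let $\tau$ be the first round in which it reads the key, with $\tau=\infty$ if it never does. Charging a block only until its decisive bit is found is an idea from sabotage complexity [3]. Here we charge a concave cost for each round.

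**Lemma 4.1.** *Let $p\ge1$ and $\kappa=24p/m$. For a uniformly random input of $f_h$, every procedure satisfies*

$$\Pr(\tau<\infty)\le\kappa^h\,\mathrm E\sum_{t\le\tau}w_t^{1/p}.\tag{4.1}$$

**Proof.** The case $h=0$ is clear. Assume (4.1) for $h-1$. We first show that every procedure for $f_h$ satisfies

$$\Pr(\tau<\infty)\le\tfrac14\kappa^h\,\mathrm E\sum_tw_t^{1/p},\tag{4.2}$$

where the sum is over all rounds.

Let $w_{t,v}$ be the number of bits read from block $v$ in round $t$, and let $\tau_v$ be the first round in which the key of that block is read. Call $v$ *open* in round $t$ if $\tau_v\ge t$. Let $d_t(v)$ be the number of open proper ancestors of $v$; it does not increase with $t$. Denote the route by $\mathcal R$.

The event $v\in\mathcal R$ depends only on blocks other than $v$. Fixing those blocks gives a procedure on block $v$, so the induction hypothesis yields

$$\Pr(v\in\mathcal R,\ \tau_v<\infty)\le\kappa^{h-1}\,\mathrm E\sum_t\mathbf 1[v\in\mathcal R,\ \tau_v\ge t]\,w_{t,v}^{1/p}.\tag{4.3}$$

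For a leaf $v$, stop this procedure before the first round with $d_t(v)<m/2$. This is allowed, because the keys of the fixed blocks are known. We get

$$\Pr(v\in\mathcal R,\ \tau_v<\infty,\ d_{\tau_v}(v)\ge m/2)\le\kappa^{h-1}\,\mathrm E\sum_t\mathbf 1[v\in\mathcal R,\ d_t(v)\ge m/2]\,w_{t,v}^{1/p}.\tag{4.4}$$

If $\tau<\infty$, then either the event on the left of (4.4) occurs for some leaf, or more than $m/2$ inner nodes of the route have $\tau_v<\infty$. Markov's inequality gives

$$\Pr(\tau<\infty)\le\kappa^{h-1}\sum_t\mathrm E\Big(\frac2mX_t+Y_t\Big).\tag{4.5}$$

Here $X_t$ is the sum of $w_{t,v}^{1/p}$ over the open inner nodes of the route. The variable $Y_t$ equals $w_{t,v}^{1/p}$ for the leaf $v$ of the route if $d_t(v)\ge m/2$, and is zero otherwise.

Fix $t$. Flipping the key bit of an open node changes neither the key of any block nor anything read before round $t$. These flips therefore partition the inputs into cubes. On each cube, the set of open nodes and the numbers $w_{t,v}$ are constant, and the values of the open nodes are independent fair bits.

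Condition on one cube, and let $\pi_v$ be the conditional probability that $v\in\mathcal R$. Then $\pi_v$ is either $0$ or $2^{-d_t(v)}$. Let $U$ be a set of nodes with $d_t(v)\ge d$ that meets each route at most once. Then $\sum_{v\in U}\pi_v\le1$, and concavity gives

$$\sum_{v\in U}\pi_vw_{t,v}^{1/p}\le\Big(\sum_{v\in U}\pi_vw_{t,v}\Big)^{1/p}\le2^{-d/p}w_t^{1/p}.$$

Apply this, for each integer $d\ge0$, to the open inner nodes with $d_t(v)=d$. Apply it also to the leaves with $d_t(v)\ge m/2$. Since $1-2^{-1/p}\ge1/(2p)$ and $2^{-m/(2p)}\le2p/m$, we obtain
$$\mathrm EX_t\le2p\,\mathrm Ew_t^{1/p},\qquad \mathrm EY_t\le\frac{2p}m\,\mathrm Ew_t^{1/p}.$$
As $6p/m=\kappa/4$, inequality (4.5) gives (4.2).

It remains to cut the sum at $\tau$. Let $u_t$ be the conditional probability of $\tau\le t$ given the bits read in the first $t$ rounds, with $u_0=0$. Let $t^*$ be the first round with $u_t\ge1/2$, or the last round if there is none. In either case, the conditional probability of $\tau<\infty$ after round $t^*$ is at most $2u_{t^*}$. Hence
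$$\Pr(\tau<\infty)\le2\Pr(\tau\le t^*).$$
Both $w_t$ and the event $t\le t^*$ are determined before round $t$, and $u_{t-1}<1/2$ on that event. Hence
$$\mathrm E\sum_{t\le t^*}w_t^{1/p}\le2\,\mathrm E\sum_{t\le\tau}w_t^{1/p}.$$
Applying (4.2) to the procedure stopped after round $t^*$ proves (4.1). □

An *ordered program* of length $N$ and width at most $W$ has state sets $S_j=\{0,\dots,W_j-1\}$ for $0\le j\le N$, where $W_j\le W$, $W_0=1$ and $W_N=2$. Each $s\in S_{j-1}$ carries a literal $\ell_{j,s}$, that is, an input bit or its negation. There are fixed maps
$$\theta_j:S_{j-1}\times\{0,1\}\to S_j,$$
nondecreasing for the lexicographic order. The run is $s_0=0$, $s_j=\theta_j(s_{j-1},\ell_{j,s_{j-1}})$, and the output is $s_N$.

These are a form of planar branching program; compare [1]. In the next lemma we erase a stored bit by computing it a second time, an idea taken from reversible computation [4].

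**Lemma 4.2.** *The function $f_h$ has an ordered program of length $(2m+1)^h$ and width at most $2^{mh+1}$.*

**Proof.** The case $h=0$ is clear. Reversing the order of all states and of the two literal values turns a program for $a$ into a program of the same size for $1-a$. Programs of equal length can be run side by side, with all states of one below all states of the other. A state can also wait, by ignoring its literal.

Suppose that $a$ has a program of length $N'$, that $b_0,b_1$ have programs of length $N''$, and that all three widths are at most $W'\ge2$. We compute $b_a$ in three stages.

1. Run the program for $a$.
2. From its two final states, run the programs for $b_0$ and $b_1$ side by side. Merge the four final states $(0,0)<(0,1)<(1,0)<(1,1)$ into $0,1,1,2$. The state is now $a+b_a$.
3. Let states $0$ and $2$ wait, and run the program for $1-a$ from state $1$. Merge the four final states, in their order, into $0,0,1,1$.

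The merges are nondecreasing and can be absorbed into the preceding transitions. If $a+b_a$ is $0$, $1$ or $2$, then $b_a$ is $0$, $1-a$ or $1$, respectively. So the output is correct. The length is $N''+2N'$, and the width is at most $\max\{2W',W'+2\}=2W'$.

Apply this construction at the $m$ inner levels of the tree, from the bottom up, with $a$ a copy of $f_{h-1}$. The length is multiplied by $2m+1$ and the width by at most $2^m$. □

**Lemma 4.3.** *Let $0<\delta\le1$. Let $H:R\to R$ be $C^\infty$, equal to the identity outside $[-W,W]$, and such that $1/K\le H'\le K$. Then $H$ is a composition of $q=\lceil8\delta^{-1}\ln(K+1)\rceil$ increasing $C^\infty$ diffeomorphisms, each equal to the identity outside $[-W,W]$, whose inverses have derivatives in $[1-\delta/2,1+\delta/2]$. Every composition of consecutive factors is $K^2$-Lipschitz.*

**Proof.** Put $H_\lambda(t)=(1-\lambda)t+\lambda H(t)$ for $0\le\lambda\le1$. Then $1/K\le H_\lambda'\le K$. Considering the cases $H'>1$ and $H'<1$, we find
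$$|\partial_\lambda\ln H_\lambda'|=\frac{|H'-1|}{1+\lambda(H'-1)}\le\frac1{\lambda+1/K}+\frac1{1-\lambda+1/K}.$$
The right side has integral $2\ln(K+1)$. Choose $0=\lambda_0<\dots<\lambda_q=1$ so that its integral over each subinterval is at most $\delta/4$. The factors $H_{\lambda_j}\circ H_{\lambda_{j-1}}^{-1}$ and their inverses have derivatives in $[e^{-\delta/4},e^{\delta/4}]\subset[1-\delta/2,1+\delta/2]$. Consecutive factors compose to a map $H_{\lambda'}\circ H_\lambda^{-1}$, which is $K^2$-Lipschitz. □

We can now prove the main result. A *call* at $x$ returns $F(x)$ and all derivatives of $F$ at $x$. We allow several calls per round; the choice $c=0$ below is the usual model of one evaluation at a time. Computation between rounds is unrestricted.

**Theorem 4.4.** *For every $\eta\in(0,1)$ and $c\ge0$ there is a constant $C$ with the following property.*

*Let $0<\delta\le1$, $\nu=\delta n/\log_2(2/\delta)\ge C$ and $0<\varepsilon\le n^{-C}$. Consider a randomized method that uses at most $T$ rounds, each with at most $\nu^c$ calls. Suppose that, for every $C^\infty$ map $F\in\mathcal P_n(\delta)$, it returns a point with $\max_i|F_i(x)|\le\varepsilon$ with probability at least $1/2$. Then*

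$$T\ge\nu^{1-\eta}.$$

*The same holds if success is required only for maps with $|\phi_i'|\le\delta$ and with their solution in $[-1,1]^n$.*

**Proof.** Let $p=4(c+1)/\eta$, and fix $m$ so large that
$$\frac m{24p}\ge(2m+1)^{1-\eta/4}.\tag{4.6}$$
Take the program of Lemma 4.2, with $N=(2m+1)^h$ and $W=2^{mh+1}$, where $h$ is chosen at the end. Put
$$\gamma=\delta/20,\qquad K=64W^2/\gamma,$$
and let $q$ be as in Lemma 4.3. To each input of $f_h$ we assign a system in which each program step occupies $q+1$ consecutive equations.

*Construction.* Represent the state $s$ by the interval $J_s=[s-\gamma/2,s+\gamma/2]$, and the pair $(s,b)$ by $J_{s,b}=J_s+(2b-1)\gamma$. The intervals $J_{s,b}$ occur in lexicographic order, with gaps of at least $\gamma$.

Fix a $C^\infty$ function $\omega$, supported in $[-3/8,3/8]$ and equal to $1$ on $[-1/8,1/8]$, with $|\omega'|\le5$. For step $j$, define

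$$Q_j(t)=t-\gamma\sum_{s\in S_{j-1}}(2\ell_{j,s}-1)\,\omega(t-s).\tag{4.7}$$

Then $|Q_j'-1|\le\delta/4$. Since $3\gamma/2<1/8$, the map $Q_j^{-1}$ sends $J_s$ onto $J_{s,\ell_{j,s}}$.

Next we construct a map $H_j$, independent of the input, that satisfies the hypotheses of Lemma 4.3 and

$$|H_j(t)-\theta_j(s,b)|\le\gamma/4\qquad(t\in J_{s,b},\ s\in S_{j-1}).\tag{4.8}$$

List the at most $4W$ endpoints of these intervals in increasing order. If the $r$th endpoint belongs to $J_{s,b}$, send it to $\theta_j(s,b)+r\gamma/(32W)$. These images increase strictly, because $\theta_j$ is nondecreasing. Use the identity for $|t|\ge W-1/2$ and interpolate linearly elsewhere. All slopes lie in $[1/K,K]$. Convolution with a sufficiently narrow even mollifier gives $H_j$.

Let $\psi_1,\dots,\psi_{N(q+1)}$ be the following list: for $j=1,\dots,N$, first $Q_j^{-1}$, then the $q$ factors of $H_j$ in order of application. Assuming $N(q+1)\le n-1$, set

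$$\phi_i(t)=\frac2W\psi_i^{-1}(Wt)-2t\qquad(i\le N(q+1)),$$

and $\phi_i=0$ for the other indices. Each $\phi_i$ is $C^\infty$, vanishes outside $[-1,1]$ and has $|\phi_i'|\le\delta$. Thus $F\in\mathcal P_n(\delta)$, and its solution lies in $[-1,1]^n$.

*Approximate solutions follow the run.* Suppose that

$$(q+1)K^2W\varepsilon\le\gamma/4\tag{4.9}$$

and $\max_i|F_i(x)|\le\varepsilon$. With $z_0=0$ and $z_i=Wx_i$, we have
$$z_i=\psi_i(z_{i-1}+r_i),\qquad |r_i|\le W\varepsilon/2\qquad(i\le N(q+1)).$$
Within one program step, every composition of consecutive maps $\psi_i$ is $2K^2$-Lipschitz. By (4.9), the errors $r_i$ of that step move each of its coordinates by at most $\gamma/4$.

It follows from (4.8), by induction on $j$, that the last coordinate of step $j$ lies in $J_{s_j}$. Moreover, the first coordinate of step $j$ is within $7\gamma/4<1/2$ of $s_{j-1}$.

*Simulation.* Only the first equation of each step depends on the input. For a call at $x$ and such an index $i$, belonging to step $j$, read the bit in $\ell_{j,s}$ if
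$$Wx_i\in[s-1/2,s+1/2)\quad\text{for some }s\in S_{j-1}.$$
By (4.7), this determines $F$ near $x$. So a call is simulated by reading at most $N$ bits.

By averaging, we can fix the random choices of the method so that it succeeds on at least half of the inputs. Append one call at its output. When the method succeeds, this call reads every bit used by the run. These bits include the key, since flipping the key bit changes the output of the program.

We have obtained a procedure with at most $T+1$ rounds, $w_t\le\nu^cN$ and $\Pr(\tau<\infty)\ge1/2$. If $N\le\nu$, then Lemma 4.1 and (4.6) give

$$T+1\ge\tfrac12\Big(\frac m{24p}\Big)^h\nu^{-(c+1)/p}\ge\tfrac12N^{1-\eta/4}\nu^{-\eta/4}.\tag{4.10}$$

*Choice of $h$.* For $\nu\ge2$ and $N\le\nu$ we have $W\le2\nu^m$. Hence
$$q+1\le C_1\delta^{-1}\log_2(2/\delta)\log_2\nu,$$
where $C_1\ge1$ depends only on $m$. Choose the largest $h$ with $N\le\nu/(2C_1\log_2\nu)$. Then $N(q+1)\le n/2\le n-1$, as required. Also
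$$N\ge\frac{\nu}{2C_1(2m+1)\log_2\nu},$$
so (4.10) gives $T\ge\nu^{1-\eta}$ once $\nu$ is large.

Finally, $\nu\le n$ and $1/\delta\le n$. Therefore $q$, $K$, $W$ and $1/\gamma$ are at most $n^{O(m)}$, and (4.9) holds for $\varepsilon\le n^{-C}$ when $C$ is large enough. □

Theorems 3.1 and 4.4 together give the following.

**Corollary 4.5.** *For every $\eta\in(0,1)$ there is $C$ such that, for all large $n$, the optimal worst-case number of evaluations on $\mathcal P_n(1)$ at tolerance $n^{-C}$ lies between $n^{1-\eta}$ and $n+O(\log n)$.*

**Remarks.** (i) Let $\delta$ depend on $n$. By the same two theorems, $\mathcal P_n(\delta)$ can be solved to each inverse polynomial tolerance with $(\log n)^{O(1)}$ evaluations if and only if $\delta\le(\log n)^{O(1)}/n$. This locates how far monotonicity can be relaxed in this family.

(ii) Theorem 4.4 is a statement about the class, and not about the sine system itself. The hard instances use different functions $\phi_i$ in different equations, and their higher derivatives are not bounded uniformly in $n$.

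(iii) The constant $C$ is large. We do not know whether $\Omega(n)$ evaluations are necessary at one fixed inverse polynomial tolerance.

## 5. Results for the test problem

Consider (1.2) with $\phi_i(t)=\sin t-1$, which is Problem 2 of [17]. For $n\ge4$, $x=(\pi,\dots,\pi)^{\mathrm T}$ and $v=(1,1,1,0,\dots,0)^{\mathrm T}$, we have $v^{\mathrm T}F'(x)v=-1$. So $F$ is not monotone, and the convergence theorem of [17] does not apply to it.

By (2.1) and induction, the solution lies in $[0,\pi/2]^n$. Projecting the argument of the sine onto $[-\pi/2,\pi/2]$ gives a *modified problem*. It belongs to $\mathcal P_n(0)$ and agrees with the original on that box.

Call a method a *span method* if its evaluation points and its output are linear combinations of $(1,\dots,1)^{\mathrm T}$ and earlier values of $F$. The method of [17] is of this kind from any constant starting vector, for all values of its parameters. The next proof uses the standard subspace argument of [12].

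**Proposition 5.1.** *For the test problem and for the modified problem, the output of a span method after $k$ evaluations, where $2k+3\le n$, satisfies*
$$\|F(x)\|>\tfrac17(k+1)^{-3/2}.$$

**Proof.** The subspaces $V_k=\{x:x_{k+1}=\dots=x_{n-1}\}$ are nested and satisfy $F(V_k)\subset V_{k+1}$. So the output lies in $V_k$. Put $l=k+1$, and suppose that $\|F(x)\|\le l^{-3/2}/7$.

Write $\phi$ for the common nonlinear term and set $x_0=0$. Let $u_i$ be the distance from $x_i$ to the zero set of $\phi$. In both problems,
$$u_0=\pi/2,\qquad |\phi(x_i)|=1-\cos\min\{u_i,\pi\}.$$

At least $l$ components of $F(x)$ equal $\phi(x_l)$, so $|\phi(x_l)|\le1/(7l^2)$. Since $1-\cos u\ge2u^2/\pi^2$ on $[0,\pi]$, we get $u_l<0.84/l$. For $1\le i\le l$, equation (1.2) gives
$$u_{i-1}\le u_i+u_i^2/4+|F_i(x)|/2,$$
and $\sum_{i\le l}|F_i(x)|\le1/(7l)$. Because $0.84+9/16+1/14<3/2$, downward induction yields $u_i\le3/(2l)$ for $0\le i\le l$. This contradicts $u_0=\pi/2$. □

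For $n=3000$ and the tolerance $10^{-4}$ of [17], every span method therefore needs more than 125 evaluations. Algorithm 1 with $\delta=0$, started from the known enclosure $I_i^0=[0,\pi/2]$, stays in the box on which the two problems agree. The proof of Theorem 3.1 then gives $\|F(x^k)\|\le5\pi\sqrt n\,2^{-k-2}$, so 22 evaluations produce a point meeting the tolerance. Both numbers are proved bounds, not experimental counts.

## References

[1] D.A.M. Barrington, C.-J. Lu, P.B. Miltersen, S. Skyum, Searching constant width mazes captures the AC⁰ hierarchy, in: STACS 98, Lecture Notes in Computer Science, vol. 1373, Springer, 1998, pp. 73–83.

[2] J. Barzilai, J.M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141–148.

[3] S. Ben-David, R. Kothari, Randomized query complexity of sabotaged and composed functions, Theory Comput. 14 (2018), Article 5.

[4] C.H. Bennett, Time/space trade-offs for reversible computation, SIAM J. Comput. 18 (1989) 766–776.

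[5] A.R. Curtis, M.J.D. Powell, J.K. Reid, On the estimation of sparse Jacobian matrices, J. Inst. Math. Appl. 13 (1974) 117–119.

[6] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, in: Advances in Neural Information Processing Systems 35, 2022.

[7] X. Gonzalez, L. Kozachkov, D.M. Zoltowski, K.L. Clarkson, S.W. Linderman, Predictability enables parallelization of nonlinear state space models, preprint, 2025.

[8] D.S. Hochbaum, J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37 (1990) 843–862.

[9] U. Jang, E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.

[10] H.T. Kung, New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences, J. ACM 23 (1976) 252–261.

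[11] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[12] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[13] N. Nisan, A. Wigderson, Rounds in communication complexity revisited, SIAM J. Comput. 22 (1993) 211–219.

[14] M.V. Solodov, B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in: M. Fukushima, L. Qi (Eds.), Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1998, pp. 355–369.

[15] T. Yoon, S. Choudhury, E. Greenberg, N. Loizou, Polyak-type extragradient methods for monotone root-finding problems, arXiv:2609.26581, 2026.

[16] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, in: Proceedings of the 38th International Conference on Machine Learning, 2021.

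[17] L. Zhang, W. Zhou, Spectral gradient projection method for solving nonlinear monotone equations, J. Comput. Appl. Math. 196 (2006) 478–484.
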